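\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the resolvability theorems for classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi, Cheng, and Gao determined the resolvability rate of a memoryless classical-quantum channel with finite input alphabet and finite-dimensional output, both for the worst input and for a fixed i.i.d.\ input. We give a short, self-contained proof of their two theorems for every error level in $(0,1)$, with an exponential strong converse in both settings. The direct parts and the converses all come from one truncation of the square root of a product state. For a fixed input, linear programming duality supplies a reference state that treats all codewords alike, and H\"older's inequality then replaces the quantum Sanov theorem. For the worst input, a random target and a union bound replace identification codes.
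\end{abstract}

\begin{IEEEkeywords}
Channel resolvability, classical-quantum channel, strong converse, soft covering, linear programming duality
\end{IEEEkeywords}

\section{Introduction}

Channel resolvability asks how many codewords must be mixed uniformly to reproduce a prescribed channel output. The question originates with Wyner \cite{Wyn} and with Han and Verd\'u \cite{HV}. The target may come from a fixed i.i.d.\ input, or from the worst input, which can be correlated across channel uses. For classical channels, the fixed-input strong converse is due to Watanabe and Hayashi \cite{WH}, and its exact exponent to He, Pradhan, and Winter \cite{HPW}.

For classical-quantum (CQ) channels, direct parts go back to work on identification and wiretap coding \cite{AW,Dev,Hay15}. Ogawa \cite{Oga} gives a short one-shot bound with an arbitrary reference operator, and Takahashi and Watanabe \cite{TW} give a deterministic construction. The strong converses of \cite{CG,LQZ,CGLQ} concern random codebooks, and so do not bound the performance of the best codebook. The optimal rates in both settings were determined by Hayashi, Cheng, and Gao \cite{HCG}. We know of no other proof of their strong converses.

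This paper reproves the two main theorems of \cite{HCG} by elementary means. We use no representation theory, pinching, R\'enyi divergence, information spectrum method, or coding theorem. The common tool is an approximation of the square root of a product state (Lemma~\ref{lem:trunc}), which is applied relative to a suitable reference state $\sigma$.

The main simplification concerns the fixed-input strong converse. With the target $\rho=W(p)$ as the reference, some codewords are too close to $\rho^{\otimes n}$ in relative entropy. The papers \cite{WH,HCG} therefore separate good codewords from bad ones, and \cite{HCG} handles the bad ones through Schur duality and the quantum Sanov theorem of \cite{Sanov}. We change the reference instead. The claimed rate $J$ is the value of a linear program, whose dual gives a state $\sigma$ with
\[
D(W_x\|\sigma)\ \ge\ D(\rho\|\sigma)+J\qquad\text{for every letter }x .
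\]
This inequality adds up along any word. No codeword is then bad, and the converse follows from H\"older's inequality.

For the worst input, \cite{HCG} obtains the direct part from information spectrum results and the converse from the identification capacity. Here one second-moment estimate gives both direct parts. For the converse, we show that the output of a random codebook of rate just below capacity is far from the output of every codebook of lower rate.

Several ingredients are borrowed. Products of two typical projections are familiar from \cite{Hol,SW97,AW}, and projections that are typical relative to a second state from \cite{BS}. The second-moment argument is the usual one for soft covering \cite{Hay15,Oga}; see \cite{Wat} for auxiliary output distributions in the classical case. Counting codebooks against a doubly exponential bound is an idea of \cite{HV}, and the concentration of the covering error appears in \cite{YC}. Our contribution is the dual reference state for the fixed-input converse and the reduction of all four parts to one lemma.

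Section~\ref{sec:form} states the theorems, and Section~\ref{sec:tools} prepares the reference states and the truncation. Section~\ref{sec:direct} proves the direct parts. Sections~\ref{sec:fixed} and~\ref{sec:worst} prove the strong converses, and Section~\ref{sec:disc} concludes.

{\bf Notations.} Logarithms have base $2$. We write $H(\rho)=-\Tr\rho\log\rho$ and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, with $D=\infty$ unless $\supp\rho\subseteq\supp\sigma$. Inverses are taken on the support. The trace, Hilbert--Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$.

We use H\"older's inequality for these norms, the nonnegativity and lower semicontinuity of $D$, linear programming duality \cite{Sch}, and two standard inequalities. The first is that of Fuchs and van de Graaf \cite{FvdG}: for states $\tau$ and $\omega$,
\begin{equation}\label{eq:fvdg}
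1-\tfrac12\|\tau-\omega\|_1\le \Tr\sqrt{\sqrt\tau\,\omega\sqrt\tau}.
\end{equation}
The second is McDiarmid's \cite{McD}: if a function $f$ of $k$ independent random variables changes by at most $b$ when one of them is changed, then
\begin{equation}\label{eq:mcd}
\Pr\{f-\E f\ge t\}\le e^{-2t^2/(kb^2)}\qquad (t>0).
\end{equation}

\section{Formulation of Channel Resolvability and the Theorems}\label{sec:form}

Throughout, $\cX$ is a finite alphabet, $\cH$ is a finite-dimensional Hilbert space, and $W:x\mapsto W_x$ assigns a state on $\cH$ to each $x\in\cX$. For a distribution $p$ on $\cX$, let $W(p)=\sum_xp(x)W_x$ and
\[
I(p,W)=\sum_xp(x)D(W_x\|W(p))=H(W(p))-\sum_xp(x)H(W_x).
\]
We define
\[
C(W)=\max_pI(p,W),\qquad J(p,W)=\min_{q:\,W(q)=W(p)}I(q,W),
\]
and often abbreviate them to $C$ and $J$. Both are attained, by continuity and compactness.

A word $\bx=x_1\cdots x_n$ has output $W_\bx=W_{x_1}\otimes\cdots\otimes W_{x_n}$. A codebook $\cC=(\bx_1,\dots,\bx_M)$, in which repetitions are allowed, has output $W_\cC=\frac1M\sum_mW_{\bx_m}$. For a distribution $p_n$ on $\cX^n$, the optimal errors are
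\[
\eps(p_n,W^{\otimes n},M)=\min_{|\cC|=M}\tfrac12\|W_\cC-W^{\otimes n}(p_n)\|_1,\qquad
\eps(W^{\otimes n},M)=\sup_{p_n}\eps(p_n,W^{\otimes n},M).
\]
As in \cite{HCG}, the worst-input rates are
\begin{align*}
R(W)&=\inf\Big\{R>0\ \Big|\ \liminf_{n\to\infty}\eps(W^{\otimes n},\lfloor2^{n(R+\gamma)}\rfloor)=0\ \text{ for all }\gamma>0\Big\},\\
R_\epsilon(W)&=\liminf_{n\to\infty}\frac1n\log\min\{M\mid\eps(W^{\otimes n},M)\le\epsilon\}.
\end{align*}
The fixed-input rates $R(p,W)$ and $R_\epsilon(p,W)$ are defined in the same way from $\eps(p^{\otimes n},W^{\otimes n},M)$.

\begin{theorem}[Worst-Input Setting]\label{thm:worst}
For every $\epsilon\in(0,1)$,
\[
R(W)=R_\epsilon(W)=C(W).
\]
Moreover, for $0\le R<C(W)$ there is $c>0$ such that $\eps(W^{\otimes n},M)\ge1-2^{-cn}$ for all large $n$ and all $M\le2^{nR}$.
\end{theorem}

\begin{theorem}[Fixed-Input Setting]\label{thm:fixed}
For every distribution $p$ on $\cX$ and every $\epsilon\in(0,1)$,
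\[
R(p,W)=R_\epsilon(p,W)=J(p,W).
\]
Moreover, for $0\le R<J(p,W)$ there is $c>0$ such that $\eps(p^{\otimes n},W^{\otimes n},M)\ge1-2^{-cn}$ for all large $n$ and all $M\le2^{nR}$.
\end{theorem}

The rate formulas are Theorems~1 and~2 of \cite{HCG}, and the latter also asserts exponential convergence. In each theorem, the final assertion shows that both rates are at least the claimed value. It therefore suffices to prove that assertion (the strong converse), and to show that the error with $M=\lfloor2^{nR}\rfloor$ tends to zero whenever $R$ exceeds the claimed value (the direct part).

\section{Reference States and Truncated Square Roots}\label{sec:tools}

\subsection{Two reference states}

Part (a) of the next lemma is well known \cite{OPW,SW01}. Part (b) is its counterpart for a fixed input.

\begin{lemma}\label{lem:ref}
(a) Let $p_*$ attain $C$, and put $\sigma_*=W(p_*)$. Then $D(W_x\|\sigma_*)\le C$ for all $x\in\cX$, with equality if $p_*(x)>0$.

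(b) Let $\rho=W(p)$ and $J=J(p,W)$. There is an invertible state $\sigma$ such that
\begin{equation}\label{eq:dual}
D(W_x\|\sigma)\ge D(\rho\|\sigma)+J\qquad\text{for all }x\in\cX.
\end{equation}
\end{lemma}

\begin{proof}
(a) Fix $x$ and $t\in(0,1)$. Let $p_t$ be the mixture of $p_*$ and the point mass at $x$ with weights $1-t$ and $t$, and put $\sigma_t=W(p_t)$. Since $\sum_yp_*(y)D(W_y\|\sigma_t)=C+D(\sigma_*\|\sigma_t)\ge C$, we have
\[
C\ge I(p_t,W)\ge(1-t)C+tD(W_x\|\sigma_t).
\]
Thus $D(W_x\|\sigma_t)\le C$, and we let $t\to0$. Equality holds on $\supp p_*$ because the $p_*$-average of $D(W_x\|\sigma_*)$ is $C$.

(b) The constraint $\sum_xq(x)W_x=\rho$ implies $\sum_xq(x)=1$. The definition of $J$ and duality therefore give
\begin{align*}
H(\rho)-J&=\max\Big\{\sum_xq(x)H(W_x)\ \Big|\ q\ge0,\ \sum_xq(x)W_x=\rho\Big\}\\
&=\min\big\{\Tr\rho A\ \big|\ A=A^\dagger,\ \Tr W_xA\ge H(W_x)\text{ for all }x\big\}.
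\end{align*}
The minimum is attained, since the first line is a feasible and bounded linear program with finitely many variables and constraints. Take an optimal $A$, and put $z=\log\Tr2^{-A}$ and $\sigma=2^{-A-z}$. Then
\[
D(W_x\|\sigma)=\Tr W_xA-H(W_x)+z\ge z,\qquad D(\rho\|\sigma)=\Tr\rho A-H(\rho)+z=z-J.\qedhere
\]
\end{proof}

\subsection{The truncation}

Fix a state $\sigma$ on $\cH$, a number $\delta>0$, and a finite set $\mathcal F$ of states whose supports lie in $\supp\sigma$. Choose $L\ge1$ such that all nonzero eigenvalues of $\sigma$ and of the members of $\mathcal F$ are at least $2^{-L}$, and put
\[
\sigma_n=\sigma^{\otimes n},\qquad \eta_n=3e^{-n\delta^2/L^2}.
\]
For $\omega=\omega_1\otimes\cdots\otimes\omega_n$ with $\omega_i\in\mathcal F$, let $a=-\Tr\omega\log\sigma_n$ and $h=H(\omega)$, so that $D(\omega\|\sigma_n)=a-h$. Let
\begin{itemize}
\item $\Pi$ be the spectral projection of $\sigma_n$ for the interval $[2^{-a-n\delta},2^{-a+n\delta}]$, and
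\item $Q$ be the spectral projection of $\omega$ for the interval $[2^{-h-n\delta},2^{-h+n\delta}]$.
\end{itemize}
The \emph{truncated square root} of $\omega$ is
\[
V=\Pi Q\sqrt\omega .
\]
Its range lies in $\supp\sigma_n$, and $\|V\|_2\le1$. Also $\Tr Q\le2^{h+n\delta}$, because $\Tr\omega=1$. When $\omega=W_\bx$, we attach the subscript $\bx$ to $a,h,\Pi,Q,V$.

\begin{lemma}\label{lem:trunc}
For every such $\omega$,
\begin{align}
\|\sqrt\omega-V\|_2&\le\eta_n,\label{eq:close}\\
\|\sigma_n^{-1/2}V\|_\infty&\le2^{\frac12D(\omega\|\sigma_n)+n\delta},\label{eq:upper}\\
\|\sigma_n^{1/2}V\|_1&\le2^{-\frac12D(\omega\|\sigma_n)+n\delta}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Measure each $\omega_i$ in an eigenbasis of $\sigma$, and record minus the logarithm of the eigenvalue. The $n$ results are independent and lie in $[0,L]$ almost surely, and their sum has mean $a$. Applying \eqref{eq:mcd} to both tails gives $\Tr\omega(I-\Pi)\le2e^{-2n\delta^2/L^2}$. Measuring each $\omega_i$ in its own eigenbasis gives the same bound for $\Tr\omega(I-Q)$. Now \eqref{eq:close} follows from $2\sqrt2<3$ and
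\[
\sqrt\omega-V=(I-\Pi)\sqrt\omega+\Pi(I-Q)\sqrt\omega .
\]
For \eqref{eq:upper} and \eqref{eq:lower}, we have
\begin{align*}
\|\sigma_n^{-1/2}V\|_\infty&\le\|\sigma_n^{-1/2}\Pi\|_\infty\|Q\sqrt\omega\|_\infty\le2^{(a+n\delta)/2}\,2^{(-h+n\delta)/2},\\
\|\sigma_n^{1/2}V\|_1&\le\|\sigma_n^{1/2}\Pi\|_\infty\|Q\|_2\|\sqrt\omega\|_2\le2^{(-a+n\delta)/2}\,2^{(h+n\delta)/2}.\qedhere
\end{align*}
\end{proof}

In every application, $\sigma$, $\delta$, and $\mathcal F$ are independent of $n$, so $\eta_n$ decays exponentially. Unless stated otherwise, $\mathcal F$ consists of those $W_x$ whose supports lie in $\supp\sigma$.

\section{Direct Part for Both Settings}\label{sec:direct}

\begin{prop}\label{prop:direct}
Let $\sigma$ be a state, and let $\bX$ have a distribution $p_n$ under which $\supp W_\bX\subseteq\supp\sigma_n$ almost surely. For all $r\ge0$, $\delta>0$, and $M\ge1$,
\begin{equation}\label{eq:direct}
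\eps(p_n,W^{\otimes n},M)\le\eta_n+\Pr\{D(W_\bX\|\sigma_n)>nr\}+\frac12\sqrt{\frac{2^{n(r+2\delta)}}{M}} .
\end{equation}
\end{prop}

\begin{proof}
Put $Y_\bx=V_\bx\sqrt{W_\bx}$ if $D(W_\bx\|\sigma_n)\le nr$, and $Y_\bx=0$ otherwise. Since $\|\sqrt{W_\bx}\|_2=1$, the bounds \eqref{eq:close} and \eqref{eq:upper} give
\[
\E\|W_\bX-Y_\bX\|_1\le\eta_n+\Pr\{D(W_\bX\|\sigma_n)>nr\},\qquad
\|\sigma_n^{-1/2}Y_\bx\|_2^2\le2^{n(r+2\delta)}.
\]
Draw the codewords of $\cC=(\bX_1,\dots,\bX_M)$ independently from $p_n$, and let $Z=\frac1M\sum_m(Y_{\bX_m}-\E Y_\bX)$. The range of $Z$ lies in $\supp\sigma_n$, so
\[
\|Z\|_1\le\|\sigma_n^{1/2}\|_2\|\sigma_n^{-1/2}Z\|_2=\|\sigma_n^{-1/2}Z\|_2 .
\]
The summands of $Z$ are independent and centered. Hence
\[
(\E\|Z\|_1)^2\le\E\|\sigma_n^{-1/2}Z\|_2^2\le\frac1M\E\|\sigma_n^{-1/2}Y_\bX\|_2^2\le\frac{2^{n(r+2\delta)}}M .
\]
Finally, $\E\|W_\cC-W^{\otimes n}(p_n)\|_1\le\E\|Z\|_1+2\E\|W_\bX-Y_\bX\|_1$, and some codebook is at least as good as the average.
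\end{proof}

\noindent{\bf Worst input.} Let $R>C$ and $M=\lfloor2^{nR}\rfloor$. Take $\sigma=\sigma_*$, $r=C$, and $\delta=(R-C)/4$. By Lemma~\ref{lem:ref}(a), every word satisfies $D(W_\bx\|\sigma_n)\le nC$. The support condition thus holds for every $p_n$, and the probability in \eqref{eq:direct} is zero. The other two terms tend to zero and do not depend on $p_n$. This proves the direct part of Theorem~\ref{thm:worst}.

\smallskip
\noindent{\bf Fixed input.} Let $R>J$ and $M=\lfloor2^{nR}\rfloor$, and let $q$ attain $J$. The inputs $q^{\otimes n}$ and $p^{\otimes n}$ have the same output. Take $p_n=q^{\otimes n}$, $\sigma=W(q)$, $\delta=(R-J)/4$, and $r=J+\delta$. Then $D(W_\bX\|\sigma_n)$ is a sum of $n$ bounded i.i.d.\ variables of mean $J$. By the law of large numbers and $r+2\delta<R$, the right side of \eqref{eq:direct} tends to zero. This proves the direct part of Theorem~\ref{thm:fixed}.

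\section{Strong Converse with Fixed Input}\label{sec:fixed}

\subsection{Overlap with a mixture}

Both converses use the following version of the subadditivity of fidelity.

\begin{lemma}\label{lem:overlap}
Let $\tau,\omega_1,\dots,\omega_M$ be states on the same space. Suppose that $\|U\|_2\le1$, $\|\sqrt\tau-U\|_2\le\eta$, and $\|\sqrt{\omega_m}-V_m\|_2\le\eta$ for all $m$. Then
\[
1-\frac12\Big\|\tau-\frac1M\sum_m\omega_m\Big\|_1\le2\eta+\frac1{\sqrt M}\sum_m\|U^\dagger V_m\|_1 .
\]
\end{lemma}

\begin{proof}
Form the block rows $B=M^{-1/2}[\sqrt{\omega_1}\ \cdots\ \sqrt{\omega_M}]$ and $B'=M^{-1/2}[V_1\ \cdots\ V_M]$. Then $BB^\dagger=\frac1M\sum_m\omega_m$, $\|B\|_2=1$, and $\|B-B'\|_2\le\eta$. By \eqref{eq:fvdg}, the left side is at most
\[
\|\sqrt\tau B\|_1\le\|(\sqrt\tau-U)^\dagger B\|_1+\|U^\dagger(B-B')\|_1+\|U^\dagger B'\|_1\le2\eta+\|U^\dagger B'\|_1 .
\]
Apply the triangle inequality to the $M$ blocks of $U^\dagger B'$.
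\end{proof}

\subsection{Proof of the strong converse in Theorem~\ref{thm:fixed}}

Let $0\le R<J$ and $\delta=(J-R)/8$. Put $\rho=W(p)$, take $\sigma$ from Lemma~\ref{lem:ref}(b), and let $\mathcal F=\{\rho\}\cup\{W_x\}_{x\in\cX}$. Let $U$ be the truncated square root of $\rho^{\otimes n}$. For \emph{every} word $\bx$, the bounds \eqref{eq:upper}, \eqref{eq:lower}, and \eqref{eq:dual} give
\[
\|U^\dagger V_\bx\|_1\le\|\sigma_n^{-1/2}U\|_\infty\|\sigma_n^{1/2}V_\bx\|_1
\le2^{\frac12\sum_{i=1}^n[D(\rho\|\sigma)-D(W_{x_i}\|\sigma)]+2n\delta}\le2^{-nJ/2+2n\delta}.
\]
By Lemma~\ref{lem:overlap} and \eqref{eq:close}, every codebook of size $M\le2^{nR}$ satisfies
\[
1-\tfrac12\|\rho^{\otimes n}-W_\cC\|_1\le2\eta_n+\sqrt M\,2^{-nJ/2+2n\delta}\le2\eta_n+2^{-n(J-R)/4}.
\]
The right side decays exponentially. This completes the proof of Theorem~\ref{thm:fixed}.\hfill$\blacksquare$

\begin{rem}
The change of reference matters even classically. Take $W_0=(1,0)$, $W_1=(\frac12,\frac12)$, and $\rho=(\frac34,\frac14)$. Then $J\approx0.311$ while $D(W_1\|\rho)\approx0.208$, so \eqref{eq:dual} fails for $\sigma=\rho$. The dual solution $A=\mathrm{diag}(0,2)$ gives $\sigma=(\frac45,\frac15)$, for which \eqref{eq:dual} is an equality at both letters.
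\end{rem}

\section{Strong Converse for the Worst Input}\label{sec:worst}

Let $0\le R<C$ and $M\le2^{nR}$, and put
\[
\sigma=\sigma_*,\qquad\delta=(C-R)/8,\qquad K=\lceil2^{n(R+C)/2}\rceil .
\]
Draw the codewords of $\cK=(\bX_1,\dots,\bX_K)$ independently from $p_*^{\otimes n}$. Our target will be $W_\cK$, which is the output of the empirical distribution of $\cK$. For a state $\tau$ on $\cH^{\otimes n}$, let
\[
f_\tau(\cK)=1-\tfrac12\|\tau-W_\cK\|_1 .
\]

\noindent{\bf Step 1:} We bound $\E f_\tau$ uniformly in $\tau$. Consider a word $\bx$ with letters in $\supp p_*$. Since $Q_\bx$ commutes with $W_\bx$,
\[
\|\sqrt\tau V_\bx\|_1^2\le\|\sqrt\tau\,\Pi_\bx\sqrt{W_\bx}\|_2^2\,\|Q_\bx\|_2^2\le2^{h_\bx+n\delta}\Tr\tau\Pi_\bx W_\bx\Pi_\bx .
\]
Group these words into at most $(n+1)^{|\cX|}$ classes according to their letter frequencies. On each class $T$, the objects $a_\bx,h_\bx,\Pi_\bx$ take constant values $a,h,\Pi$, and $a-h=nC$ by Lemma~\ref{lem:ref}(a). Since $\sum_{\bx\in T}p_*^{\otimes n}(\bx)W_\bx\le\sigma_n$, we get
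\[
\sum_{\bx\in T}p_*^{\otimes n}(\bx)\|\sqrt\tau V_\bx\|_1^2\le2^{h+n\delta}\Tr\tau\Pi\sigma_n\Pi\le2^{h-a+2n\delta}=2^{-nC+2n\delta}.
\]
Sum over the classes, and apply Lemma~\ref{lem:overlap} with $U=\sqrt\tau$. Jensen's inequality then gives
\[
\E f_\tau\le2\eta_n+\sqrt K\;\E\|\sqrt\tau V_{\bX_1}\|_1\le2\eta_n+\sqrt{K(n+1)^{|\cX|}}\;2^{-nC/2+n\delta}=:\mu_n .
\]

\noindent{\bf Step 2:} We find one $\cK$ that defeats all codebooks of size $M$. Changing one codeword of $\cK$ changes $f_\tau$ by at most $1/K$. With $t=\sqrt{nM|\cX|/K}$, the inequality \eqref{eq:mcd} gives
\[
\Pr\{f_\tau\ge\mu_n+t\}\le e^{-2nM|\cX|}.
\]
There are $|\cX|^{nM}$ codebooks $\cC$ of size $M$, and $|\cX|^{nM}e^{-2nM|\cX|}<1$. Hence some $\cK$ satisfies $f_{W_\cC}(\cK)<\mu_n+t$ for all of them at once. Therefore
\[
1-\eps(W^{\otimes n},M)\le\mu_n+t\le2\eta_n+\sqrt{2(n+1)^{|\cX|}}\;2^{-n(C-R)/8}+\sqrt{n|\cX|}\;2^{-n(C-R)/4}.
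\]
The right side decays exponentially. This completes the proof of Theorem~\ref{thm:worst}.\hfill$\blacksquare$

\begin{rem}
The route through identification codes compares two targets with one common approximation. For a code with errors $\lambda_1,\lambda_2$ and an approximation error $\epsilon$, the triangle inequality gives a contradiction when $2\epsilon<1-\lambda_1-\lambda_2$. The proof of Lemma~12 in the October 2024 version of \cite{HCG} needs this factor $2$, although its statement omits it. As written, that step thus covers $\epsilon<\frac12$. The same restriction is noted for a related classical problem in \cite{LCV}. Step~2 does not compare two targets, and it covers all $\epsilon<1$.
\end{rem}

\section{Discussion}\label{sec:disc}

The two settings correspond to two extremal choices of the reference state:
\[
C(W)=\min_\sigma\max_xD(W_x\|\sigma),\qquad
J(p,W)=\max_{\sigma>0}\Big[\min_xD(W_x\|\sigma)-D(W(p)\|\sigma)\Big].
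\]
Lemma~\ref{lem:ref} gives one inequality in each formula, and the identity $\sum_xq(x)D(W_x\|\sigma)=I(q,W)+D(W(q)\|\sigma)$ gives the other. The first choice makes every word easy enough to cover. The second makes every word far enough from the target. In both cases a single-letter inequality holds for all letters, which is why little multi-letter analysis remains.

We do not claim that the exponents obtained here are optimal, and the argument does not determine second-order rates. It also uses the finiteness of $\cX$ and $\dim\cH$. It would be interesting to see whether a R\'enyi version of \eqref{eq:dual} leads to a CQ analogue of the exact exponent in \cite{HPW}.

\end{document}
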